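# One Log Suffices to Build Several Well-Separated Trees Below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Erdős, Steel, Székely and Warnow bounded the number of sites needed to reconstruct a binary tree on $n$ leaves when every site evolves on that tree under the Neyman 2-state model. We drop the assumption of a common tree. Let the mutation probabilities lie in a fixed interval $[f,g]$ with $0<f\le g<(1-2^{-1/2})/2$, and let each of several unknown trees generate at least a fixed fraction $\delta$ of the sites. From $O(\log n)$ sites of unknown origin, a polynomial time method recovers all the trees exactly with high probability, provided that any two of them differ by more than a constant number, $O(\log(1/\delta))$, of bisection and reconnection moves. With no separation, and even with adversarial sites making up the rest of the data, it lists at most $3/\delta$ trees that approximate every generating tree to within $O(\log(1/\delta))$ moves. The order $\log n$ is optimal. For any fixed $g<1/2$, polylogarithmically many sites and quasi-polynomial time suffice for almost all tuples of a fixed number of trees.

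## 1. INTRODUCTION

Different parts of a genome can have different histories. The columns of an alignment may therefore come from several evolutionary trees, with nothing to show which column comes from which. We ask how long the sequences must be if the trees are still to be recovered.

For one tree the question has a long history. The main theorem of Erdős, Steel, Székely and Warnow [5, Theorem 9] states that, in the Neyman model with mutation probabilities in $[f,g]$, a tree $T$ can be reconstructed in polynomial time from

$$k>\frac{c\log n}{(1-\sqrt{1-2f})^2(1-2g)^{4\,\mathrm{depth}(T)+6}}\tag{1}$$

sites. For fixed $f,g$ this is polynomial in $n$ in the worst case. Below the Kesten–Stigum threshold $g^*=(1-2^{-1/2})/2$ the depth factor can be removed. Mossel [9] proved this for balanced trees, and showed that polynomial length is necessary above $g^*$. Daskalakis, Mossel and Roch [4] proved it for all trees with discretized edge lengths; see also [8, 12].

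Less is known for several trees. A mixture need not determine its trees [6, 13], although generic identifiability holds under structural conditions [11]. The closest quantitative result we know is that of Mossel and Roch [10]. They reconstruct typical mixtures, drawn from a distribution that is invariant under relabeling of the leaves, from polynomially many sites.

We obtain logarithmic length for worst-case trees. Fix $f>0$ and $g<g^*$, and suppose that each generating tree supplies at least a fraction $\delta$ of the sites. There is a number $s=O(\log(1/\delta))$, independent of $n$, such that $O(\log n)$ sites give the following with high probability.

* Whatever the other sites are, every generating tree is within $s$ moves of one of at most $3/\delta$ output trees.
* If all but a small constant fraction of the sites come from the generating trees, then every output tree is within $s$ moves of a generating tree. Moreover, each generating tree that is more than $2s$ moves from all the others is output exactly.

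Neither genericity nor discretization is assumed. For arbitrary $g<1/2$ the same holds with constants that depend exponentially on the depth, as in (1), though the running time need no longer be polynomial.

The proof rests on a deterministic fact: two distant trees cannot both fit the same large set of sites. Its nearest precursor is due to Roch and Sly [12], who distinguish two given models with discretized edge lengths by many tests on matching subtrees. We need a criterion that involves no edge lengths, and we obtain it from the subtree and chain reductions of Allen and Steel [1] and a count of cherries. Treating estimated ancestors as leaves goes back to [9, 4]. From learning theory we borrow the search over subsets of a sample [2], and the use of small overlaps to bound the length of a list [3, 14].

Section 2 fixes terminology and Section 3 gives lower bounds. Section 4 proves the overlap theorem, and Section 5 builds a reconstruction method on it. The probabilistic analysis and the main result, Theorem 4, are in Section 6.

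## 2. DEFINITIONS

**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge4$. Logarithms are natural unless a base is shown. The numbers $0<f\le g<1/2$ and $0<\delta\le1/2$ are known to the method. Put $\theta_-=1-2g$ and $\theta_+=1-2f$.

**(I) Trees.** A *tree* is an unrooted binary tree with leaf set $[n]$. Distances count edges, so fewer than $2^{r+2}$ vertices lie within distance $r$ of a given vertex. A *cherry* is a pair of leaves with a common neighbor.

Deleting an edge leaves two trees, rooted at the ends of that edge. We call these *clades*; there are fewer than $4n$ of them. Inclusion and disjointness of clades refer to their leaf sets. Two clades are disjoint, or nested, or together cover $[n]$. The distance between disjoint clades is the distance between their roots. Four disjoint clades have the *split* $A_1A_2|A_3A_4$ if some edge separates the first two from the last two.

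As in [5], $\mathrm{depth}(T)$ is the largest distance from the root of a clade to its nearest leaf, taken over the clades cut off by internal edges.

**(II) Distance between trees.** A *move* (tree bisection and reconnection) deletes an edge, suppresses vertices of degree 2, and joins the two pieces by a new edge to form a binary tree. The least number of moves from $T$ to $T'$ is a metric, $\mathrm{TBR}(T,T')$. At most $(2n)^{3s}$ trees lie within $s$ moves of a given tree.

An *agreement forest* is a partition of $[n]$ such that each block induces the same contracted subtree in $T$ and $T'$, and the blocks span vertex-disjoint subtrees in each of the two trees. Allen and Steel [1] proved that the least number of blocks is $\mathrm{TBR}(T,T')+1$.

**(III) The Neyman model.** A *model on $T$* gives each edge a probability $p(e)\in[f,g]$. To generate a site, choose independent signs $\zeta_e$ with $\mathbb P[\zeta_e=-1]=p(e)$. Give one vertex a uniform state in $\{\pm1\}$, and extend by $\sigma_u\sigma_v=\zeta_{uv}$. Only the states of the leaves are observed. We write $\theta(u,v)$ for the product of $1-2p(e)$ along the path from $u$ to $v$.

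**(IV) Mixed data.** The data consist of $k$ sites, divided into unknown classes $I_0,I_1,\dots,I_M$. For $1\le j\le M$, the class $I_j$ consists of a fixed number, at least $\delta k$, of independent sites from a model on a tree $T_j$. The sites of $I_0$, and the order of all the sites, are arbitrary and may be chosen after the other sites have been seen. The number $M\le1/\delta$ is unknown, and the trees $T_j$ need not be distinct.

This covers independent sampling from a mixture with weights at least $2\delta$. Conditioning on the origin of each site gives mixed data with $I_0=\emptyset$, except with probability at most $\delta^{-1}e^{-\delta k/4}$.

**(V) Ancestral estimates.** An *estimation rule* assigns to each rooted binary leaf-labeled tree $A$ a function $X_A$ of the states at its leaves. This function must be odd, take values in $[-1,1]$, and be computable in polynomial time. The rule has *quality* $\beta$ on a model if $\mathbb E[\sigma_vX_A]\ge\beta$ for every clade $A$, where $v$ is the root of $A$.

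**Lemma 1.** *(i) If $g<g^*$, there is a rule of quality $\beta=\beta(g)>0$ on every model.*

*(ii) For any $g<1/2$, there is a rule of quality $\theta_-^{D+1}$ on every model whose tree has depth at most $D$.*

Part (i) is Mossel's recursive majority [9, Theorem 4.1], in the form given for arbitrary binary trees in [4, Proposition 2.3]. We average it over its tie-breaking coins, which can be done recursively. For (ii), use the state of the least-labeled leaf among those nearest the root.

Since $X_A$ is odd, $Y_A=\sigma_vX_A$ depends only on the signs of the edges of $A$. For disjoint clades $A,B$,

$$X_AX_B=Y_AY_B\prod_e\zeta_e,\tag{2}$$

where the product runs over the path between the roots. All the factors on the right are independent. For a set $I$ of sites, let $c_I(A,B)$ be the average of $X_AX_B$ over $I$.

## 3. LOWER BOUNDS

The following theorem limits both the sequence length and the accuracy that any method can achieve.

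**Theorem 1.** *(i) Fix $\delta$ and $s$. Suppose that, for sites generated on any single tree $T$, a method outputs at most $3/\delta$ trees, one of which is within $s$ moves of $T$ with probability above $1/2$. Then $k=\Omega(\log n)$.*

*(ii) Let $f\le1/290$, $g\ge1/10$ and $n>4t$. There are trees $T,T'$ with $\mathrm{TBR}(T,T')\ge t$ such that a uniform mixture of $2^t$ models on $T$ has the same site distribution as a uniform mixture of $2^t$ models on $T'$.*

*Proof.* (i) Choose a uniformly random tree within $s$ moves of the list. It equals $T$ with probability above $\epsilon=\delta(2n)^{-3s}/6$. By [5, Theorem 2], a method that recovers every tree with probability above $\epsilon$ has $(2n-5)!!\,\epsilon<2^{nk}$.

(ii) We start from a quartet example of the kind found in [6, 13]. Let $x=0.9$, $y=0.8$ and $z=2xy/(x^2+y^2)=144/145$. On the quartet $12|34$, let $1-2p(e)=z$ on the internal edge. On the leaf edges let these values be $(x,y,x,y)$ or $(y,x,y,x)$, each with probability $1/2$.

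The correlations of the pairs $12,34,13,24$ are all $xy$, and those of $14,23$ are $xyz$. Odd moments vanish. Hence the distribution is unchanged when 2 and 3 are exchanged, and it is also a mixture of two models on $13|24$.

Let $T$ contain $t$ disjoint clades of the form $(((a,b),c),d)$, and obtain $T'$ by exchanging $b$ and $c$ in each. Use the example independently in each clade, on $a,b,c$ and the root of the clade. Give all other edges probability $g$. The two mixtures then coincide.

An agreement forest with $r+1$ blocks arises by deleting $r$ edges of $T$. One of these must lie in each of the $t$ clades, so $r\ge t$. ∎

Take $\delta=2^{-t-1}$ in (ii). No method can reliably return a nonempty list all of whose members are fewer than $t/2$ moves from a generating tree. So for such $f,g$ an error of order $\log(1/\delta)$ is unavoidable, and exact recovery needs some further hypothesis.

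## 4. TREES THAT FIT THE SAME SITES

This section uses no probability. Fix an estimation rule and a number $\beta\in(0,1]$.

### 4.1. Fitting

Let $R_1$ be the least integer at least 5 with $\theta_+^{R_1}\le\beta^2\theta_-^5/2$, and put

$$h=R_1+7,\qquad R=R_1+2h+2,\qquad \xi=\beta^4\theta_-^{2R}(1-\theta_+^2)/50.\tag{3}$$

Let $\rho$ be the least integer with $\theta_+^\rho\le\xi/2$, and put

$$\eta=\xi\delta^4/10,\qquad q=\lceil2\xi^{-2}\log(4/\eta)\rceil,\qquad s=2^{2R+4\rho+18}q.\tag{4}$$

**Definition 1.** Consider pairs $(A_i,B_i)$ of clades of $T$, all the clades being pairwise disjoint. The list of pairs is *spread* in $T$ if either of the following holds:

* the paths joining the root of $A_i$ to the root of $B_i$ are pairwise edge-disjoint;
* any two of the clades are at distance greater than $2\rho$.

Every sublist of a spread list is spread.

**Definition 2.** A nonempty set $I$ of sites *fits* $T$ if the following conditions hold.

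**(F1)** For disjoint clades $A,B$ at distance $t$,
$$\beta^2\theta_-^t-\xi\le c_I(A,B)\le\theta_+^t+\xi.$$

**(F2)** For disjoint clades with split $A_1A_2|A_3A_4$ and largest mutual distance $t$,
$$c_I(A_1,A_2)c_I(A_3,A_4)-c_I(A_1,A_3)c_I(A_2,A_4)\ge\beta^4\theta_-^{2t}(1-\theta_+^2)-4\xi.$$

**(F3)** For each spread list of $q$ pairs and each choice of signs $\epsilon_i$, all but at most $\eta|I|$ sites of $I$ satisfy
$$\Big|\sum_{i=1}^q\epsilon_i\big(X_{A_i}X_{B_i}-c_I(A_i,B_i)\big)\Big|\le3\xi q.$$

These conditions use only the topology of $T$. They can be checked in time $n^{O(q)}$ times a polynomial in $|I|$.

### 4.2. Discrepant Pairs

Suppose that $I$ fits $T$ and $I'$ fits $T'$. A *common clade* is a rooted tree that is a clade of both. Two disjoint common clades form a *discrepant pair* if
$$|c_I(A,B)-c_{I'}(A,B)|>8\xi.$$

**Lemma 2.** *There are at least $2^{-2R-10}\,\mathrm{TBR}(T,T')$ discrepant pairs whose clades are all pairwise disjoint.*

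*Proof.* Assume $T\ne T'$. Repeatedly replace a cherry common to the two trees by a single leaf. This ends with trees $S\neq S'$ that have at least four leaves and no common cherry. Call their leaves *units*. The units are disjoint common clades, and their distances and splits in $S,S'$ are those in $T,T'$. An agreement forest for $S,S'$ gives one for $T,T'$ with the same number of blocks.

Take a maximal collection of disjoint discrepant pairs of units. Let $m$ be its size and $Z$ the set of its $2m$ units. No pair outside $Z$ is discrepant.

**Claim 1.** *Units outside $Z$ have the following properties.*

*(a) Two of them within distance 5 in one tree are within distance $R_1$ in the other.*

*(b) Four of them with mutual distances at most $R$ in one tree have the same split in both.*

If (a) failed, then by (F1) the two correlations would differ by at least $\beta^2\theta_-^5/2-2\xi>8\xi$.

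If (b) failed, we could name the units so that the split is $A_1A_2|A_3A_4$ in the tree where they are close and $A_1A_3|A_2A_4$ in the other. By (F2), the expression on its left side is at least $46\xi$ for one set of sites and at most $4\xi$ for the other. But changing each correlation by at most $8\xi$ changes that expression by at most $32\xi$. This proves Claim 1.

**Claim 2.** *Each of $S,S'$ has at most $2^{R+3}|Z|$ cherries.*

Let the numbers of cherries be $N$ and $N'$. By symmetry assume $N\ge N'$. Write each cherry of $S$ as $(a,b)$, in a fixed order. Discard it if $b\in Z$, or if a unit of $Z$ is within distance $R$ of $a$ in $S'$. At most $2^{R+2}|Z|$ cherries are discarded.

Let $(a,b)$ be a remaining cherry. By Claim 1(a), the path from $a$ to $b$ in $S'$ has length at most $R_1$. At least two clades hang from this path, since $(a,b)$ is not a cherry of $S'$.

Suppose that two of these clades contain leaves $x$ and $y$, respectively, within distance $h$ of their roots. Then $a,b,x,y$ lie outside $Z$ and have mutual distances at most $R$ in $S'$. Their split in $S'$ separates $a$ from $b$, while in $S$ it is $ab|xy$. This contradicts Claim 1(b).

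So one hanging clade has no leaf within distance $h$ of its root. It has $2^h$ vertices at level $h$, each with a cherry below it. Let $z$ be a child of its root. Each of the three components of $S'-z$ contains at least $2^{h-2}$ cherries. Call any vertex with this property a *hub*. We have shown that $a$ is within distance $R_1+2$ of a hub.

If $H\geq1$ vertices of degree 3 are marked in a tree, then at least $H+2$ of the branches at these vertices contain no marked vertex, and those branches are disjoint. Hence there are at most $2^{2-h}N'$ hubs. The number of remaining cherries is therefore at most
$$2^{R_1+4}\,2^{2-h}N'\le N/2.$$
Thus $N\le2^{R+2}|Z|+N/2$, which proves Claim 2.

We now construct an agreement forest. Call an internal vertex *special* unless it is adjacent to exactly one leaf. A tree with $N$ cherries has $2N-2$ special vertices. Call a unit *regular* if, in both trees, no special vertex and no unit of $Z$ lies within distance $R$ of it. The number of irregular units is at most

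$$2\cdot2^{R+2}(2N+|Z|)\le2^{2R+8}|Z|.\tag{5}$$

Within distance $R$ of a regular unit $a$, each tree is a path with one leaf attached at every vertex. Call the two units at distance 3 from $a$ its *neighbors* in that tree.

**Claim 3.** *A regular unit has the same neighbors in $S$ and $S'$.*

Let $W$ consist of the units within distance 5 of $a$ in at least one of the trees. None is in $Z$. By Claim 1(a), all are within distance $R_1$ of $a$ in both trees. So in each tree they are linearly ordered along the path through $a$, with at least three on either side of $a$.

Since $2R_1\le R$, Claim 1(b) shows that $W$ induces the same caterpillar in both trees. A caterpillar determines the order of its leaves, up to reversal and up to exchanging the first two or the last two. The two elements next to $a$ are therefore the same in both orders. This proves Claim 3.

The neighbor relation now divides the regular units into chains that are common to $S$ and $S'$. These chains, together with the irregular units as singletons, form an agreement forest. Each chain meets an irregular neighbor at both ends, and an irregular unit is a neighbor of at most two regular ones. So there are no more chains than irregular units. By (5), the forest has at most $2^{2R+9}|Z|=2^{2R+10}m$ blocks. ∎

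### 4.3. The Overlap Theorem

**Theorem 2.** *Suppose that $I$ fits $T$ and $I'$ fits $T'$.*

*(i) If $T\ne T'$, then $|I\triangle I'|>4\xi\max(|I|,|I'|)$.*

*(ii) If $\mathrm{TBR}(T,T')>s$, then $|I\cap I'|\le\eta(|I|+|I'|)$.*

*Proof.* (i) By Lemma 2 there is a discrepant pair. On the other hand, the averages over $I$ and $I'$ of a function with values in $[-1,1]$ differ by at most $2|I\triangle I'|/\max(|I|,|I'|)$.

(ii) We first show that any $m$ pairs of pairwise disjoint clades contain a spread sublist of size at least $2^{-2\rho-4}m$. Call a pair short if its distance is at most $2\rho$, and long otherwise. Keep the more numerous kind. Select pairs greedily, each time discarding every pair that has a root within distance $2\rho$ of a root just selected.

Disjoint clades have distinct roots, so each step uses up at most $2^{2\rho+3}$ pairs. If the selected pairs are short, their paths are disjoint. If they are long, any two of their roots are more than $2\rho$ apart. In both cases the list is spread.

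Apply this selection to the pairs of Lemma 2, first in $T$ and then in $T'$. By (4) we obtain $q$ discrepant pairs that are spread in both trees. Let $\epsilon_i$ be the sign of $c_I(A_i,B_i)-c_{I'}(A_i,B_i)$. Then
$$\sum_i\epsilon_i\big(c_I(A_i,B_i)-c_{I'}(A_i,B_i)\big)>8\xi q.$$
So no site satisfies the inequality of (F3) for both $I$ and $I'$. Every site of $I\cap I'$ is thus an exception for one of them. ∎

## 5. THE COVERING METHOD

The method proposes a tree for every large set of sites, keeps the proposals that fit, and covers the data by few of them.

### 5.1. Proposing a Tree

We need a procedure for a single tree that does not assume discretized edge lengths.

A *candidate* is a rooted binary tree whose leaves are distinct elements of $[n]$. Its *nodes* are the rooted subtrees below its vertices, and the *level* of a node is its distance from the root. The *parts* of a candidate are its two children, or the candidate itself if it is a leaf. If $A,B$ have disjoint leaf sets, their *join* $(A,B)$ is the candidate with children $A$ and $B$.

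The *key* of $(A,B)$ records its number of leaves and the unordered pair of sets
$$\{\text{least leaf of }P: P\text{ a part of }A\},\qquad\{\text{least leaf of }P: P\text{ a part of }B\}.$$
A leaf is its own key. There are $O(n^5)$ keys.

A join *passes* on $I$ if, whenever four disjoint nodes of level at most 4 have the split $P_1P_2|P_3P_4$ in the join,

$$|c_I(P_1,P_2)c_I(P_3,P_4)|-|c_I(P_1,P_3)c_I(P_2,P_4)|>4\xi.\tag{6}$$

**Algorithm Table$(I)$.**

*Step 1.* Store the $n$ leaves.

*Step 2.* Take the other keys in increasing order of their number of leaves. Under each key, store the lexicographically first join of two stored candidates that has this key and passes, if there is one.

*Step 3.* Return a stored candidate with $n$ leaves, with its root suppressed. If there is none, return *Fail*.

The algorithm examines $O(n^{10})$ joins, so it runs in polynomial time.

Fix a tree $T$. A candidate is *valid* if suppressing its root gives the contracted subtree of $T$ on its leaves. Let $P$ be a node of a valid candidate, other than the whole candidate. The root of $P$ corresponds to a vertex of $T$. Let $C(P)$ be the clade of $T$ that is rooted at this vertex and contains the leaves of $P$. For a leaf $P$ we always put $C(P)=P$. Disjoint nodes of a valid candidate have disjoint clades.

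**Lemma 3.** *Let $A,B$ be valid and suppose that their join is not. Then the join has four nodes of level at most 4 whose clades, computed in $A$ or $B$, are defined and pairwise disjoint, and whose split in $T$ differs from their split in the join.*

*Proof.* Subscripts denote parts. We begin with an observation.

(∗) If $P$ is a node of $A$ and $Q$ is a node of $B$, then some part of $P$ and some part of $Q$ have disjoint clades.

This is clear if $P$ or $Q$ is a leaf. Otherwise, if all four sets $C(P_i)\cap C(Q_j)$ were nonempty, then $C(P_1)$ and $C(Q_1)$ would be neither disjoint nor nested, and would not cover $[n]$.

Suppose first that every $C(A_i)$ is disjoint from every $C(B_j)$. The join is then valid unless there are four parts and their split in $T$ is not $A_1A_2|B_1B_2$. So these four parts are as required.

Suppose next that some $C(A_i)$ meets some $C(B_j)$. If the two are not nested, then they cover $[n]$ and neither is a leaf. In that case $B$ has another part, whose clade lies in $C(A_i)$. So after renaming we may assume $C(B_1)\subseteq C(A_1)$.

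Since $A$ and $B$ have no leaf in common, $A_1$ is not a leaf. The clade $C(A_1)$ divides at its root into two clades $E_1\supseteq C(A_{11})$ and $E_2\supseteq C(A_{12})$. Either $C(B_1)$ lies in one of these, or it equals $C(A_1)$. Let $Q$ be $B_1$ in the first case and a child of $B_1$ in the second. After renaming, $C(Q)\subseteq E_1$.

By (∗) there are parts $P'$ of $A_{11}$ and $Q'$ of $Q$ with disjoint clades. Both clades lie in $E_1$, while $C(A_{12})$ and $C(A_2)$ are disjoint from $E_1$ and from each other. The split in $T$ is thus $P'Q'|A_{12}A_2$. In the join it is $P'A_{12}|A_2Q'$. All four nodes have level at most 4. ∎

### 5.2. Choosing Among the Proposals

Put $\lambda=\xi\delta^2/2$.

**Covering Method.**

*Step 1.* For every set $I$ of at least $\delta k$ sites, run Table$(I)$. If it returns a tree $S$ and $I$ fits $S$, record the pair $(S,I)$.

*Step 2.* Among families $\mathcal F$ of at most $1/\delta$ recorded pairs, choose one that minimizes the *cost*
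$$\lambda k|\mathcal F|+\#\{\text{sites that lie in no set of }\mathcal F\}.$$

*Step 3.* While some recorded tree is more than $s$ moves from every tree in the family, add its pair to the family. Return the trees of the family.

The running time is $2^{O(k/\delta)}n^{O(q)}$. Correctness depends on one hypothesis:

$$\text{for each }j\ge1,\quad I_j\text{ fits }T_j\text{ and Table}(I_j)\text{ returns }T_j.\tag{7}$$

**Theorem 3.** *Assume (7).*

*(i) At most $3/\delta$ trees are returned, and every $T_j$ is within $s$ moves of one of them.*

*(ii) Suppose also that $|I_0|\le\lambda k/2$. Then every returned tree is within $s$ moves of some $T_j$. If $\mathrm{TBR}(T_i,T_j)>2s$ for all $i\ne j$, then $T_j$ is returned, and it is the only returned tree within $s$ moves of $T_j$.*

*Proof.* By (7), each $(T_j,I_j)$ is recorded. By Theorem 2(ii), two recorded pairs whose trees are more than $s$ moves apart share at most $2\eta k$ sites.

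(i) If Step 3 added $r=\lfloor2/\delta\rfloor+1$ pairs, their sets would cover at least $r\delta k-r^2\eta k>k$ sites. So it adds at most $2/\delta$. The second assertion follows from the stopping rule.

(ii) The family of all the $(T_j,I_j)$ has cost at most $\lambda k/\delta+\lambda k/2\le\xi\delta k$. So the family $\mathcal F$ chosen in Step 2 leaves at most $\xi\delta k$ sites uncovered. A recorded pair whose tree is more than $s$ moves from every tree of $\mathcal F$ would have at most $2\eta k/\delta+\xi\delta k<\delta k$ sites. There is no such pair, and Step 3 adds nothing.

Likewise, a recorded pair whose tree is more than $s$ moves from every $T_j$ would have at most $2\eta k/\delta+|I_0|<\delta k$ sites. This proves the first assertion.

Now let $T_j$ be more than $2s$ moves from all the other generating trees. Let $\mathcal N$ consist of the pairs of $\mathcal F$ whose trees are within $s$ moves of $T_j$. It is nonempty, because Step 3 adds nothing. If $(S,I)\in\mathcal N$, then $S$ is more than $s$ moves from each $T_i$ with $i\ne j$. Hence

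$$|I\setminus(I_j\cup I_0)|\le2\eta k/\delta.\tag{8}$$

Replacing all of $\mathcal N$ by $(T_j,I_j)$ therefore uncovers at most $|I_0|+2\eta k/\delta^2<\lambda k$ sites. If $|\mathcal N|\ge2$, this would lower the cost. So $\mathcal N$ consists of one pair $(S,I)$.

By (8), $|I\setminus I_j|\le\xi\delta k$. A site of $I_j\setminus I$ is either uncovered or covered by a pair outside $\mathcal N$, so
$$|I_j\setminus I|\le\xi\delta k+2\eta k/\delta\le2\xi\delta k.$$
Thus $|I\triangle I_j|\le3\xi|I_j|$, and Theorem 2(i) gives $S=T_j$. ∎

## 6. PERFORMANCE OF THE COVERING METHOD UNDER THE NEYMAN 2-STATE MODEL

### 6.1. Analysis of the Covering Method

It remains to verify (7). We use two standard forms of the Azuma–Hoeffding inequality; see [7].

**Lemma 4.** *(i) If $Z_1,\dots,Z_r\in[-1,1]$ are adapted to a filtration $(\mathcal G_i)$, then*
$$\mathbb P\Big[\Big|\sum_i\big(Z_i-\mathbb E[Z_i\mid\mathcal G_{i-1}]\big)\Big|>xr\Big]\le2e^{-x^2r/2}.$$

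*(ii) If $y,y'\in[-1,1]^r$ have coordinate averages $\bar y,\bar y'$, and $\pi$ is a uniform permutation, then*
$$\mathbb P\Big[\Big|\frac1r\sum_iy_iy'_{\pi(i)}-\bar y\bar y'\Big|>x\Big]\le2e^{-x^2r/32}.$$

In the next two lemmas, $I$ consists of $r$ independent sites from a model on $T$ on which the rule has quality $\beta$.

**Lemma 5.** *The set $I$ fits $T$, except with probability at most $n^{O(q)}e^{-\eta^2r/8}$.*

*Proof.* Let $\mu(A,B)=\mathbb E[X_AX_B]$. For disjoint clades with roots $u,v$, formula (2) gives
$$\mu(A,B)=\mathbb E[Y_A]\,\mathbb E[Y_B]\,\theta(u,v),$$
and the first two factors lie in $[\beta,1]$. For a split $A_1A_2|A_3A_4$, the ratio of $\mu(A_1,A_3)\mu(A_2,A_4)$ to $\mu(A_1,A_2)\mu(A_3,A_4)$ is the square of $\theta$ along the central path. It is therefore at most $\theta_+^2$.

So (F1) and (F2) hold as soon as $|c_I-\mu|\le\xi$ for all pairs of disjoint clades. By Lemma 4(i), this fails with probability $O(n^2)e^{-\xi^2r/2}$.

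For (F3), fix a spread list of $q$ pairs and signs $\epsilon_i$. Put $\phi_i=X_{A_i}X_{B_i}$. Let $\mathcal G_i$ be generated by the edge signs in the first $i$ pairs of clades and on their connecting paths. No connecting path uses an edge inside any clade of the list. If the paths are edge-disjoint, then (2) gives $\mathbb E[\phi_i\mid\mathcal G_{i-1}]=\mathbb E\phi_i$.

Otherwise any two roots are more than $2\rho$ apart, and we reorder the pairs. The roots are the leaves of the subtree that they span. If there are at least two pairs, two of these leaves are joined through a single branch vertex of that subtree. One of the two has a pendant path of more than $\rho$ edges, and only its own pair uses those edges. Put that pair last, and repeat with the others.

In the resulting order, each connecting path has at least $\rho$ edges that no earlier path uses. By (2), $|\mathbb E[\phi_i\mid\mathcal G_{i-1}]|\le\theta_+^\rho\le\xi/2$.

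In both cases $|\mathbb E[\phi_i\mid\mathcal G_{i-1}]-\mathbb E\phi_i|\le\xi$. By Lemma 4(i), a single site has
$$\Big|\sum_i\epsilon_i(\phi_i-\mathbb E\phi_i)\Big|>2\xi q$$
with probability at most $2e^{-\xi^2q/2}\le\eta/2$. The probability that more than $\eta r$ sites do so is at most $2e^{-\eta^2r/8}$. There are at most $2^q(4n)^{2q}$ choices of list and signs. A union bound, together with $|c_I-\mu|\le\xi$, gives (F3). ∎

**Lemma 6.** *The probability that $I$ fits $T$ but Table$(I)$ does not return $T$ is $O(n^{12})e^{-\xi^2r/128}$.*

*Proof.* The stored candidates depend on the data, and there are too many possible candidates for a union bound. We therefore analyze the *ideal table*, built by the same rule except that only valid joins are considered.

For a valid join $(A,B)$, the key and $T$ determine $C(A)$ and $C(B)$. Indeed, if $A$ is not a leaf, the root of $C(A)$ is the median of the two leaves recorded for $A$ and a leaf recorded for $B$. Call $C(A)\cup C(B)$ the *region* of the key. The region of a leaf is the leaf itself. For a proper node $P$ of a valid candidate, the region of the key of $P$ lies in $C(P)$.

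**Claim 4.** *The ideal entry under a key depends only on the states in its region. It is unchanged if the sites are permuted, or if all these states are negated at any one site.*

This follows by induction on the number of leaves. The children of any valid join with the given key have keys whose regions lie in the given region. The test (6) uses only averages over the sites of even functions of the states in that region. This proves the claim.

Fix a clade $C$ with root $v$, and a key whose region lies in $C$. Let $P$ be its ideal entry. Let $Y\in[-1,1]^r$ list the values of $\sigma_vX_P$ at the $r$ sites, with $Y=0$ if there is no entry. By Claim 4 and oddness, $Y$ is a function of the edge signs inside $C$, and its coordinates are exchangeable.

Take a second clade $C'$, disjoint from $C$, and define $v',P',Y'$ in the same way. Then $Y$, $Y'$ and the signs on the path from $v$ to $v'$ are independent.

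Given $Y$ and $Y'$, Lemma 4(i) compares $c_I(P,P')$ with $\theta(v,v')\,r^{-1}\sum_iY_iY'_i$. Permuting $Y'$ at random does not change the joint distribution of $(Y,Y')$, so Lemma 4(ii) compares the last average with $\bar Y\bar Y'$. Use $x=\xi/2$ in both. Except with probability $4e^{-\xi^2r/128}$, if both entries exist then

$$|c_I(P,P')-\theta(v,v')\,\bar Y\bar Y'|\le\xi.\tag{9}$$

There are $O(n^{12})$ choices of two keys and two clades. Assume from now on that (9) holds for all of them.

Consider an invalid join of two ideal entries. Take the four nodes given by Lemma 3, and name them so that their split in the join is $P_1P_2|P_3P_4$. They are themselves ideal entries. Let $v_i$ be the root of $C(P_i)$. Since the split in $T$ is different,
$$\theta(v_1,v_2)\theta(v_3,v_4)\le\theta(v_1,v_3)\theta(v_2,v_4).$$
By (9), the left side of (6) is at most $4\xi$, so the join does not pass. By induction over the keys, the actual table equals the ideal table.

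Finally, root $T$ at the midpoint of an edge. We show by induction that each of its nodes is stored. Let $(A,B)$ be a node whose children are stored. Its proper nodes of level at most 4 are clades of $T$ at mutual distances at most $8\le R$. Since $I$ fits $T$, their correlations are positive by (F1), and (6) follows from (F2).

Here $C(A)=A$ and $C(B)=B$. A valid join with the same key has its two children inside $A$ and $B$, and has the same number of leaves. So it equals $(A,B)$, which is therefore stored.

The table thus has an entry with $n$ leaves. Every such entry is valid, so the algorithm returns $T$. ∎

We now combine the pieces.

**Theorem 4.** *Fix $0<f\le g<1/2$. There is a constant $c=c(f,g)$ with the following property. If $g<g^*$, put $K=c$. Otherwise put $K=c^D$, where $D\ge1$ is a known upper bound on the depths of the generating trees. For each $\delta\in(0,1/2]$ there is an integer $s\le K\log(1/\delta)$ such that, on mixed data with*

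$$k\ge K\delta^{-10}\log n,\tag{10}$$

*the Covering Method satisfies the following with probability at least $1-1/n$.*

*(i) It returns at most $3/\delta$ trees, and every $T_j$ is within $s$ moves of one of them.*

*(ii) If $|I_0|\le\delta^2k/K$, then every returned tree is within $s$ moves of some $T_j$, and every $T_j$ with $\mathrm{TBR}(T_i,T_j)>2s$ for all $i\ne j$ is returned.*

*(iii) If $|I_0|\le\delta^2k/K$ and $\mathrm{TBR}(T_i,T_j)>2s$ for all pairs $i\ne j$, then the output is exactly $\{T_1,\dots,T_M\}$.*

*For $g<g^*$, fixed $\delta$ and $k=O(\log n)$, the running time is polynomial in $n$.*

*Proof.* Use the rule and the value of $\beta$ from Lemma 1. Implied constants depend only on $f$ and $g$.

By (3) and (4), $R$ and $\rho$ are $O(\log(2/\beta))$, and $1/\xi\le(2/\beta)^{O(1)}$. Hence $q$ and $s$ are at most $(2/\beta)^{O(1)}\log(1/\delta)$. Taking $c$ large makes $K$ exceed any fixed power of $2/\beta$. In particular $s\le K\log(1/\delta)$ and $\delta^2/K\le\lambda/2$.

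Each class $I_j$ with $j\ge1$ has $r\ge K\delta^{-9}\log n$ sites, so
$$\eta^2r\ge K\xi^2\delta^{-1}(\log n)/100.$$
For $c$ large, the failure probabilities in Lemmas 5 and 6 therefore sum to at most $\delta/n$. The events in (7) do not depend on $I_0$ or on the order of the sites. Since $M\le1/\delta$, hypothesis (7) holds with probability at least $1-1/n$.

Theorem 3 now gives (i)–(iii). The running time was computed in Section 5.2. ∎

### 6.2. Random Trees

**Corollary.** *Fix $M$, $\delta$ and $0<f\le g<1/2$. Let $T_1,\dots,T_M$ be independent uniformly random trees, with any mutation probabilities in $[f,g]$, and let $I_0=\emptyset$. With probability $1-o(1)$, all the trees are recovered exactly from $(\log n)^{O(1)}$ sites, in quasi-polynomial time.*

*Proof.* By [5, Theorem 10(i)], a uniform tree has depth at most $(2+o(1))\log_2\log_2(2n)$ with probability $1-o(1)$. So we may take $D=\lceil3\log_2\log_2n\rceil$. Then $K$, $q$ and $s$ are polylogarithmic in $n$. Two independent uniform trees are within $2s$ moves with probability at most $(2n)^{6s}/(2n-5)!!=o(1)$. Apply Theorem 4(iii). ∎

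### 6.3. Comparison with Earlier Bounds

**TABLE 1.** Sequence length sufficient for exact recovery, for fixed $f,g,\delta$

| Result | Trees | Conditions | Sites |
|---|---|---|---|
| [5] | one | $g<1/2$ | polynomial; polylog for almost all trees |
| [4] | one | $g<g^*$, discretized edge lengths | $O(\log n)$ |
| [10] | several | typical mixtures | polynomial |
| Theorem 4 | several | $g<g^*$, pairwise more than a constant number of moves apart | $O(\log n)$ |
| Corollary | several | $g<1/2$, almost all tuples | polylog |

The earlier results remain stronger in some respects. Bound (1) allows $f$ and $g$ to vary with $n$, and we do not improve it for a single tree with $g\ge g^*$ and no foreign sites. The method of [10] treats more general substitution models, and it runs in polynomial time above $g^*$ as well.

## 7. SUMMARY

For mutation probabilities in a fixed interval below the Kesten–Stigum threshold, reconstruction from $O(\log n)$ sites does not require that the sites share a tree. A tree that supplies a fixed fraction of them can be located, within a short list, to a bounded number of moves. A mixture of trees that are pairwise more than a constant number of moves apart can be recovered exactly. By Theorem 1, the order $\log n$ cannot be improved. For the range of $f,g$ given there, neither can the order $\log(1/\delta)$ of the error in Theorem 4(ii).

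Our constants are large, and the exponent in the running time grows with $1/\delta$ because of the search over sets of sites. We do not know whether that search can be avoided, or whether a constant separation suffices for exact recovery when $g>g^*$.
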